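# Online convex optimization for cumulative constraints at the price of one projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms with cumulative constraints accept small violations in order to avoid projecting in every round. We determine how much work this can save when the constraints are handled by an arbitrary offline solver. Suppose that a $\delta$-approximate projection, started at distance $r$, costs $N(r/\delta)$. We show that regret $R$, with violation at most $\epsilon$ in each of $T$ rounds, has total cost

$$\sup_{\max\{\epsilon,\,R/T\}\le r\le 1}\frac{N(r/\epsilon)}{r^2},$$

up to polylogarithmic factors in the cost and in $\epsilon$. The lower bound holds for every nondecreasing $N$ and every randomized learner that uses the solver as a black box. If the cost is a power $p\ge2$ of $r/\delta$, the whole horizon is therefore about as cheap as one projection. The upper bound comes from an algorithm with optimal regret whose warm-start distances satisfy $\sum r^2=O(\log^2T)$. For $m$ linear constraints in $\mathbb R^d$, it gives $O(\sqrt T)$ regret and polylogarithmic squared violation in time $\tilde O(m+d)$ per round, where previous methods take time $md$. For $m$ general constraints, it settles the number of constraint evaluations up to logarithms.

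## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$, receives a convex loss $f_t$, and is compared after $T$ rounds with the best point of a convex set $S$:

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in S}\sum_{t=1}^T f_t(u).$$

Projected gradient descent has regret $O(\sqrt T)$ [24]. When $S$ is given by constraints $g_i(x)\le0$, each of its $T$ projections is a convex program.

Mahdavi et al. [13] and Jenatton et al. [10] removed these projections and bounded the sums $\sum_t g_i(x_t)$. Such sums allow slack in one round to hide a violation in another. Yuan and Lamperski [23] introduced measures without this defect. Along with $O(\sqrt T)$ regret, they obtained $\sum_t[g_i(x_t)]_+^2=O(\sqrt T)$, and a single step bound $O(T^{-1/6})$ for smooth constraints. More recently, Sinha and Vaze [18] obtained $\sum_t[g_i(x_t)]_+=O(\sqrt T\log T)$.

These methods are meant to save computation, but each is tied to one primitive: evaluating all the constraints at the current point. Offline optimization has many faster ways of handling constraints. This raises the question of whether an arbitrary offline method can be used online, and of how many offline solves $T$ rounds are worth.

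In this paper, we answer the question for two kinds of budget.

**Total budget.** We give a deterministic reduction from OCO to warm-started approximate projection. It has regret $O(\sqrt T)$, or $O(\log T)$ for strongly convex losses, and violation at most $\epsilon$ in every round. It asks for projections of accuracy about $\epsilon/\log^2T$, and the squares of all its warm-start distances add up to $O(\log^2T)$. The resulting cost is optimal, up to logarithms, for every cost function of the solver.

**Budget per round.** Suppose that the solver takes $(r/\delta)^p$ steps and may take only one step per round. Then regret $O(\sqrt T)$ is attainable with a polylogarithmic bound on $\sum_t\max_i[g_i(x_t)]_+^q$, where $q=\max\{p,2\}$. For $p>0$, no smaller exponent is possible. The square chosen in [23] is thus the exact threshold for all $0<p\le2$.

The table lists total costs for regret $O(\sqrt T)$ and violation $\epsilon\ge T^{-1/2}$ in every round. Logarithms are omitted. The first three rows have matching lower bounds in this paper.

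| Access to the constraints | One offline solve | All $T$ rounds |
|---|---|---|
| Exact projections | $1$ | $\epsilon^{-2}$ |
| Black-box solver of cost $(r/\delta)^p$ | $\epsilon^{-p}$ | $\epsilon^{-\max\{p,2\}}$ |
| Evaluations of individual $g_i$ | $m\epsilon^{-2/3}+\epsilon^{-2}$ [2, 3] | $m\epsilon^{-2}$ |
| Entries of an $m\times d$ constraint matrix | $(m+d)\epsilon^{-2}$ [5] | $(m+d)\epsilon^{-2}$ |

None of the results assumes Slater's condition, an error bound, or smoothness.

## 2 Problem Formulation

Let $B(a,r)$ be the closed Euclidean ball with center $a$ and radius $r$, and let $\Pi$ denote Euclidean projection. After rescaling, we assume the following.

1. The functions $g_1,\dots,g_m:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz. With $g=\max_i g_i$, the set $S=\{x\in B(0,1):g(x)\le0\}$ is nonempty.
2. Actions lie in $\mathcal B=B(0,2)$. The losses are $1$-Lipschitz and $H$-strongly convex on $\mathcal B$, where $0\le H\le1$. After playing $x_t$, the learner receives $\nabla_t\in\partial f_t(x_t)$ with $\|\nabla_t\|\le1$. The losses may depend on the learner's actions.

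We measure violation by

$$v(x)=\max\{0,\ g(x),\ \|x\|-1\},\qquad S_\theta=\{x:v(x)\le\theta\}.$$

The function $v$ is convex and $1$-Lipschitz, it dominates every $[g_i]_+$, and $S_0=S$.

The learner reaches the constraints through a **solver** $\mathrm{Proj}(z,a,r,\theta,\delta)$. Its inputs are a target $z$, a starting point $a$, a radius $r$, a level $\theta\in[0,1]$ and an accuracy $\delta>0$. If $Y=S_\theta\cap B(a,r)$ is nonempty, the output $x$ must satisfy

$$v(x)\le\theta+\delta,\qquad \|x-z\|\le\operatorname{dist}(z,Y)+\delta. \tag{1}$$

If $Y$ is empty, the output is arbitrary. The solver supplies no multipliers or separating hyperplanes.

A call costs $N(r/\delta)$, where $N\ge1$ is nondecreasing. The ratio $r/\delta$ is the natural parameter because the rescaling $g\mapsto g(a+r\,\cdot)/r$ preserves the Lipschitz constant. The notation $\tilde O,\tilde\Theta$ hides powers of logarithms of $T$, $m$, $1/\epsilon$ and the inverse failure probability.

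Inserting such a solver directly into gradient descent is expensive. With stepsize $T^{-1/2}$, a position error $\delta$ in each projection adds order $\delta T^{3/2}$ to the standard regret bound. That analysis calls for $T$ solves of accuracy $1/T$, however large a violation we are willing to accept.

## 3 Algorithm

### 3.1 Convex Case

The inputs are a tolerance $\epsilon\in(0,1]$, a threshold $\rho\in[\epsilon/2,1]$ and an initial inverse stepsize $\beta_0\in[1,T]$. Put

$$J=\lfloor\log_2T\rfloor+2,\qquad \mu=\frac1{4J},\qquad \delta=\frac{\epsilon}{16J^2},\qquad \theta_j=\frac\epsilon2\Big(1-\frac jJ\Big)\quad(0\le j<J).$$

Write $\phi_{w,a}(u)=\frac w2\|u-a\|^2$. The algorithm stores an active function $A$ and registers $P_0,\dots,P_{J-1}$. Each is a quadratic of the form $\frac\kappa2\|u\|^2+\langle b,u\rangle+c$ and occupies $d+2$ numbers. We call $\kappa$ its curvature and write $\kappa(A)$, $\kappa(P_i)$.

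**Algorithm 1: OCO with warm-started approximate projections**

*Initialization.* Set $a=\mathrm{Proj}(0,0,1,0,\delta)$, $\beta=\beta_0$, $n=0$ and $A=\phi_{3\beta/4,a}$. For $0\le i<J$, set $a_i=a$, $w_i=\mu\beta$ and $P_i=\phi_{w_i,a_i}$.

*For $t=1,\dots,T$:*

1. Let $y_t=\arg\min A$ and play $x_t=\Pi_{B(a_0,\epsilon/2)}(y_t)$.
2. Add $\ell_t(u)=\langle\nabla_t,u-x_t\rangle+\phi_{H,x_t}(u)$ to $A$, and add $H$ to $\beta$.
3. If $\|\arg\min A-a_0\|>\rho$, perform a refresh.

*Refresh:*

4. Increase $n$ by one. The *level* $j$ is the largest integer such that $2^j$ divides $n$. Set
$$F=A+P_0+\dots+P_j,\qquad z=\arg\min F,\qquad M_0=\min A.$$
5. For $r=\rho,2\rho,4\rho,\dots$, compute
$$x=\mathrm{Proj}(z,a_j,r,\theta_j-2\delta,\delta),\qquad a=\Pi_{B(x,\delta)}(z),$$
stopping as soon as $F(a)\le M_0+w_jr^2/2$ or $r\ge3$.
6. Set $M=\max\{F(a),\,M_0+w_jr^2/8\}$, $\Delta=w_jr^2/64$ and $w=\mu\beta$.
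7. Add the remainder $F-M-\phi_{\kappa(F)-w,\,a}$ to $P_{j+1}$.
8. For $0\le i\le j$, reset $a_i=a$, $w_i=w$ and $P_i=\phi_{w,a}$.
9. Set $A=M+\phi_{\kappa(F)-(j+2)w+\Delta,\,a}$, and add $\Delta$ to $\beta$.

We call the point $a$ produced by the initialization or by a refresh an *anchor*. The starting point used to compute it is its *parent*.

Between refreshes, $y_t$ follows unconstrained gradient descent. The registers serve two purposes.

First, they keep what an approximate projection would otherwise discard. The remainder in step 7 returns to $F$ at a later refresh of higher level. Errors then accumulate over $J$ levels, whatever the number of calls.

Second, $P_j$ pulls toward an anchor that is $2^j$ refreshes old. A refresh that needs radius $r$ therefore lowers the regret bound by an amount proportional to $w_jr^2$. Half of this gain pays for increasing $\beta$. Regret cannot fall below $-3T$, so $\beta$ can double only $O(\log T)$ times. This limits the sum of the squared radii.

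**Theorem 1.** *Let $H=0$. For every solver satisfying (1), Algorithm 1 has the following properties.*

*(i) In every round, $v(x_t)\le\epsilon$.*

*(ii) For every $t\le T$,*
$$\mathrm{Regret}_t\le4\beta_0+t/\beta_0+(\rho-\epsilon/2)\,t.$$

*(iii) Every call has $Y\ne\emptyset$ and radius $r\in[\rho,6]$, and*
$$\sum_{\text{all calls}}r^2\le1500J^2.$$

*(iv) The anchor created by a refresh is within the last radius $r$ of its parent. Following parents from any anchor reaches the origin in at most $J$ steps.*

*The total cost is consequently at most*
$$1500J^2\sup_{\rho\le r\le6}\frac{N(16J^2r/\epsilon)}{r^2}. \tag{2}$$

The choice $\rho=\epsilon/2$, $\beta_0=\sqrt T$ gives regret at most $5\sqrt T$. A larger $\rho$ trades regret for fewer calls. All proofs are in the supplemental materials.

### 3.2 Strongly Convex Case

The same algorithm attains logarithmic regret at the same cost.

**Theorem 2.** *Let $H>0$, $\rho=\epsilon/2$ and $\beta_0=1$. Then (i), (iii), (iv) and (2) remain true, and*
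$$\mathrm{Regret}_T\le5+\frac{1+\ln T}{H}.$$

### 3.3 One Solver Step per Round

A single refresh may be long. To enforce a budget in every round, we run copies of Algorithm 1 with tolerances $1,\frac12,\frac14,\dots$. The action comes from the most accurate copy that is not waiting for the solver. The solver works for the least accurate copy that is waiting.

**Theorem 3.** *Suppose that a call takes at most $C\max\{1,r/\delta\}^p$ steps, where $C\ge1$ and $p\ge0$, and that it can be suspended and resumed. Let $q=\max\{p,2\}$. There is an algorithm that takes at most one solver step and $O(d\log T)$ other operations per round, and satisfies*
$$\mathrm{Regret}_T=O(\sqrt T),\qquad \sum_{t=1}^Tv(x_t)^q=O_p\big(CJ^{2p+3}\big).$$
*If $H>0$, the regret can be replaced by $O(J^2/H)$.*

### 3.4 Lower Bounds

In the next theorem, a learner must meet its guarantees in every dimension, and its budget $Q$ is a bound on every run. The hard instances have linear losses fixed in advance.

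**Theorem 4.** *Let $1\le K\le T$ be an integer, $r=(2K)^{-1/2}$ and $0<\epsilon\le r/24$. Suppose that a randomized learner satisfies, on all instances,*
$$\mathbb E\,\mathrm{Regret}_T\le\frac{rT}{12},\qquad \mathbb E\sum_{t=1}^T[g(x_t)]_+\le\epsilon T.$$

*(a) If it accesses the constraints only through a solver, works with every solver satisfying (1), and spends at most $Q$, then*
$$Q\ge\frac1{4r^2}\,N\Big(\frac r{36\epsilon}\Big).$$

*(b) If it makes at most $Q$ evaluations, each returning the value and a subgradient of one $g_i$ at one point of $\mathcal B$, then*
$$Q\ge\max\Big\{\frac m{32r^2}\Big\lfloor\Big(\frac r{24\epsilon}\Big)^{2/3}\Big\rfloor,\ \Big\lfloor\frac1{4\epsilon^2}\Big\rfloor\Big\}.$$

Let $Q^*(\epsilon,R)$ be the smallest budget with which a learner as in (a) has expected regret at most $R$ and $v(x_t)\le\epsilon$ in all rounds.

**Corollary 1.** *Let $R\ge20\sqrt T$ and $s=\max\{\epsilon,R/T\}\le1/36$. There is an absolute constant $c>0$ such that, for every nondecreasing $N\ge1$,*
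$$c\sup_{s\le r\le1}\frac{N\big(r/(51\epsilon)\big)}{r^2}\ \le\ Q^*(\epsilon,R)\ \le\ 6000J^2\sup_{s\le r\le1}\frac{N(96J^2r/\epsilon)}{r^2}.$$

The lower bound needs only a bound on the average violation. Controlling every single round is thus almost free once the clipped cumulative violation is controlled.

**Corollary 2.** *Fix $p>0$, let $q=\max\{p,2\}$, and let a call cost $\max\{1,r/\delta\}^p$. Any learner as in (a) with budget $T$ and expected regret $O(\sqrt T)$ has, in the worst case,*
$$\mathbb E\sum_{t=1}^T[g(x_t)]_+^{q'}=\Omega\big(T^{1-q'/q}\big)\qquad\text{for every }1\le q'<q.$$

## 4 Relation with Previous Results

**Cumulative constraints.** The subgradient method yields a solver with $p=2$, up to logarithms (Lemma 3). With $T$ evaluations of $g$ in total, Theorem 1 then gives violation $\tilde O(T^{-1/2})$ in every round. The bound in [23] is $O(T^{-1/6})$ and needs smoothness, although its evaluations are spread evenly over the rounds. With evenly spread evaluations, Theorem 3 reduces the squared violation of [23] from $O(\sqrt T)$ to a power of $\log T$.

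For this particular solver, the cumulative bound of [18, 22] has fewer logarithms than ours. Those papers also allow changing constraints and query only the played points. The methods of [7, 21] have smaller violation, but solve a convex program involving $g$ in every round. Hutchinson and Alizadeh [9] attain exact feasibility, given a strictly feasible point and a lower bound on the subgradients near the boundary.

**Reductions to projection.** The closest earlier reduction is that of Garber and Kretzu [6]. It uses infeasible projections, which must not increase the distance to any feasible point. They construct these separately for linear optimization and separation oracles. Condition (1) does not imply their property, and Theorem 1 does without it. Mhammedi's method [15] is likewise specific to separation oracles.

For linear optimization oracles, [1, 20] prove $T^{3/4}$ lower bounds. Our results do not improve that rate: the cost of the Frank–Wolfe method depends on the diameter of $S$, and is not a function of $r/\delta$.

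Offline, $O(1/\epsilon)$ exact projections suffice for nonsmooth minimization [19]. Corollary 1 with $N=1$ shows that the online counterpart is $\tilde\Theta(\epsilon^{-2})$.

**Techniques.** Several ingredients have precedents.

- The analysis follows the regularized leader with proximal terms [14].
- Bounding violation through a linear lower bound on regret is the argument of [13, 23]. Our geometric growth of $\beta$ is related to the exponential potential of [18].
- Postponing an update until the accumulated gradient is large is used for movement costs; see [17].
- Dyadic reference points appear in offline algorithms for matrix games, to maintain matrix–vector products [4] and as multiple proximal centers [12].
- Assigning rounds to idle copies comes from learning with delays [11].
- The chains in our lower bound adapt those of [3, 16].

To our knowledge, the register scheme, the bound on $\sum r^2$ against adversarial losses, and the characterization in Corollary 1 are new.

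## 5 Examples

### 5.1 Linear Constraints in Sublinear Time

Let $g_i(x)=\langle c_i,x\rangle-b_i$ with $\|c_i\|\le1$, and suppose that any entry of the data can be read in unit time. For dense data, the algorithms of [9, 10, 13, 18, 23] spend order $md$ operations per round evaluating the constraints.

**Proposition 1.** *Let $\zeta\in(0,1)$. Each of the following guarantees is attainable with probability $1-\zeta$, together with regret $O(\sqrt T)$ and without preprocessing.*

*(a) $v(x_t)\le\epsilon$ in every round, in total time $O(Td)+\tilde O\big((m+d)/\epsilon^2\big)$.*

*(b) $\sum_tv(x_t)^2\le\operatorname{polylog}(mT/\zeta)$, in time $O(m+d\log T)$ in each round.*

The term $Td$ is the cost of reading the loss gradients. The other term in (a) is the running time of the algorithm of Clarkson, Hazan and Woodruff [5] for a single offline instance.

### 5.2 Many Nonlinear Constraints

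To control each of $m$ constraints in each round, [23] combines them by a log-sum-exp, using $mT$ evaluations. The optimal number is as follows.

**Proposition 2.** *Let $R\ge20\sqrt T$ and $s=\max\{\epsilon,R/T\}\le1/36$. The number of evaluations of individual constraints needed, in the worst case over dimensions, for $\mathbb E\,\mathrm{Regret}_T\le R$ and $\mathbb E\max_tv(x_t)\le\epsilon$ is*
$$\tilde\Theta\big(m\,s^{-4/3}\epsilon^{-2/3}+\epsilon^{-2}\big).$$

At constant $s$ this is the offline complexity [2, 3]. At $s=\epsilon$ it is $\tilde\Theta(m\epsilon^{-2})$. For large $m$, the online problem is therefore polynomially harder than the offline one.

## 6 Conclusion

The cost of OCO with cumulative or single step constraints is determined by the cost of one warm-started projection. One pays for about $r^{-2}$ projections of radius $r$ at each scale, and no black-box method can pay much less. We have not optimized the logarithmic factors. The lower bounds use large dimension, and the algorithm evaluates constraints away from the played points. It remains open whether a similar reduction exists for non-Euclidean regularizers.

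# Supplemental Materials

## A Proof of Theorems 1 and 2

We treat all $H\in[0,1]$ together. Let $a^{(n)}$, $r_n$ and $\Delta_n$ be the anchor, last radius and increment of refresh $n$. Let $\beta^{(n)}$ be the value of $\beta$ when that refresh begins. Regard the initialization as refresh $0$, of level $J-1$, with $\beta^{(0)}=\beta_0$.

There is at most one refresh per round. Hence every refresh $n\ge1$ has level $j\le J-2$, and $P_{j+1}$ exists. Register $i$ is reset exactly when $2^i$ divides $n$. At the start of refresh $n\ge1$ of level $j$, we therefore have

$$a_j=a^{(n-2^j)},\qquad w_j=\mu\beta^{(n-2^j)}, \tag{3}$$

and refresh $n-2^j$ has level greater than $j$. Since $\beta$ never decreases, $w_j\le w_0\le\mu\beta$.

Two preliminary results are needed.

**Lemma 1.** *Whenever no refresh is in progress,*
$$A+\sum_{i<J}P_i=\phi_{\beta_0,a^{(0)}}+\sum_t\ell_t+\sum_{n\ge1}\phi_{\Delta_n,a^{(n)}}, \tag{4}$$
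*where the sums run over the losses and refreshes processed so far. Both sides have curvature $\beta$. Moreover, $0\le\kappa(P_i)\le2\mu\beta$ and $\kappa(A)\ge\beta/2$.*

*Proof.* Identity (4) holds initially because $\mu J=1/4$, and step 2 preserves it. In a refresh, the remainder, the $j+1$ reset registers and the new $A$ add up to $F+\phi_{\Delta,a}$. This proves (4) and the statement about its curvature.

A register is reset with curvature equal to the current $\mu\beta$. The remainder in step 7 also has curvature equal to the current $\mu\beta$. Register $j+1$ receives at most one remainder before its next reset, because exactly one odd multiple of $2^j$ lies between consecutive multiples of $2^{j+1}$. Thus $0\le\kappa(P_i)\le2\mu\beta$, and $\kappa(A)\ge\beta-2\mu J\beta=\beta/2$. ∎

**Lemma 2.** *An anchor created at level $j$ belongs to $S_{\theta_j}$. Whenever no refresh is in progress,*
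$$P_i(u)\ge\phi_{w_i,a_i}(u)\qquad\text{for all }u\in S_{\theta_i},\ 0\le i<J. \tag{5}$$
*Every call has $Y\ne\emptyset$, and $\|a^{(n)}-a^{(n-2^j)}\|\le r_n$ for each refresh $n\ge1$ of level $j$.*

*Proof.* We use induction on $n$. The initial call has $Y=S$ and returns a point of $S_\delta\subseteq S_{\theta_{J-1}}$. Inequality (5) initially holds with equality.

Consider a refresh of level $j$, and put $S'=S_{\theta_j-2\delta}$. The parameters satisfy

$$2\delta=\mu(\theta_j-\theta_{j+1}). \tag{6}$$

By (3) and the induction hypothesis, $a_j\in S_{\theta_{j+1}}\subseteq S'$. So every trial in step 5 has $Y\ne\emptyset$.

*Step 1: a lower bound on $F$.* Let $y=\arg\min A$. For $i\le j$ we have $S_{\theta_j}\subseteq S_{\theta_i}$. Hence (5) gives, for $u\in S_{\theta_j}$,

$$F(u)\ge M_0+\phi_{\kappa(A),y}(u)+\sum_{i\le j}\phi_{w_i,a_i}(u).$$

The refresh was triggered by $\|y-a_0\|>\rho$, so $\|u-y\|^2+\|u-a_0\|^2\ge\rho^2/2$. Since $\kappa(A)\ge w_0\ge w_j$, we obtain

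$$F(u)\ge M_0+\max\Big\{\frac{w_j\rho^2}4,\ \frac{w_j}2\|u-a_j\|^2\Big\}\qquad(u\in S_{\theta_j}). \tag{7}$$

*Step 2: the local search gives a global bound.* Let $F^*=\min_{S'}F$. In any trial, (1) gives $v(x)\le\theta_j-\delta$, so $a\in S_{\theta_j}$. Also

$$\|a-z\|=\big[\|x-z\|-\delta\big]_+\le\operatorname{dist}\big(z,S'\cap B(a_j,r)\big).$$

As $F$ is an increasing function of the distance to $z$, we have $F(a)\le F(u)$ for all $u\in S'\cap B(a_j,r)$. Applying (7) to the other points of $S'$ gives

$$F^*\ge\min\{F(a),\ M_0+w_jr^2/2\}. \tag{8}$$

Suppose that the search stops because $F(a)\le M_0+w_jr^2/2$. Then (8) gives $F(a)\le F^*$, and (7) gives $\|a-a_j\|\le r$. If it stops because $r\ge3$, both conclusions hold because $S_{\theta_j}\subseteq B(0,3/2)\subseteq B(a_j,r)$.

We also have $F^*\ge M_0+w_jr^2/8$ for the last radius $r$. If $r=\rho$, this follows from (7). Otherwise it follows from (8) for the rejected trial of radius $r/2$. Therefore

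$$F(a)\le M\le F^*. \tag{9}$$

*Step 3: the remainder is nonnegative on $S_{\theta_{j+1}}$.* Take $u\in S_{\theta_{j+1}}$ and let $u'=(1-\mu)a+\mu u$. By convexity of $v$ and (6), $u'\in S'$. Using (9),

$$M\le F(u')=(1-\mu)F(a)+\mu F(u)-\mu(1-\mu)\frac{\kappa(F)}2\|u-a\|^2.$$

Bound $F(a)$ by $M$, rearrange and divide by $\mu$:

$$F(u)\ge M+\frac{(1-\mu)\kappa(F)}2\|u-a\|^2.$$

Lemma 1 gives $\kappa(F)\le\beta$, so $(1-\mu)\kappa(F)\ge\kappa(F)-w$. The remainder in step 7 is thus nonnegative at $u$, and (5) is preserved for register $j+1$. The lower registers are reset with equality, and the higher ones are unchanged. ∎

**Proof of the theorems.**

*Violation.* We have $a_0\in S_{\epsilon/2}$ and $\|x_t-a_0\|\le\epsilon/2$. Hence $v(x_t)\le\epsilon$, and in particular $x_t\in\mathcal B$.

*Regret.* We follow the value $\min A$, which starts at zero. At the start of round $t$ we have $\|y_t-a_0\|\le\rho$, so $\|y_t-x_t\|\le\rho-\epsilon/2$. Dropping the nonnegative quadratic part of $\ell_t$ gives

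$$\begin{aligned}\min(A+\ell_t)&\ge\min A+\langle\nabla_t,y_t-x_t\rangle-\frac{\|\nabla_t\|^2}{2\kappa(A)}\\&\ge\min A-\Big(\rho-\frac\epsilon2\Big)-\frac1{\beta_0+H(t-1)}.\end{aligned}$$

A refresh raises $\min A$ from $M_0$ to $M\ge M_0+8\Delta$. Let $D_t$ be the sum of the increments $\Delta_n$ through round $t$, and put

$$E_t=\Big(\rho-\frac\epsilon2\Big)t+\sum_{k=1}^t\frac1{\beta_0+H(k-1)}.$$

After round $t$ we then have $\min A\ge8D_t-E_t$.

Let $u\in S$. By (5), every $P_i(u)$ is nonnegative. Every anchor satisfies $\frac12\|u-a^{(n)}\|^2\le\frac12(5/2)^2\le4$, and $\ell_k(u)\le f_k(u)-f_k(x_k)$. Evaluating (4) at $u$ yields

$$8D_t-E_t\le4\beta_0+4D_t+\sum_{k\le t}\big(f_k(u)-f_k(x_k)\big).$$

Since $u\in S$ is arbitrary,

$$\mathrm{Regret}_t+4D_t\le4\beta_0+E_t. \tag{10}$$

This proves the regret bounds of both theorems.

*Radii.* We have $\mathrm{Regret}_T\ge-3T$ and $E_T\le2T$, so (10) gives $D_T\le\beta_0+5T/4$. The final value of $\beta$ is $\beta_0+HT+D_T\le5T\beta_0$. Thus $\log_2\beta$ increases by at most $\log_2(5T)\le2J$ over the run. Every radius lies in $[\rho,6]$ by the stopping rule. We divide the refreshes $n\ge1$ into two classes, writing $j$ for the level of $n$.

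**Case 1: $\beta^{(n)}\le2\beta^{(n-2^j)}$.** By (3), the refresh multiplies $\beta$ by at least
$$1+\mu r_n^2/128\ge2^{\mu r_n^2/128},$$
where we used $\mu r_n^2/128\le1$. The sum of $r_n^2$ over this class is at most $128\cdot2J/\mu=1024J^2$.

**Case 2: $\beta^{(n)}>2\beta^{(n-2^j)}$.** For a fixed level, the intervals $(n-2^j,n]$ are disjoint, and $\beta$ more than doubles across each interval in this class. There are at most $2J$ of them per level. The sum of $r_n^2$ over this class is at most $72J^2$.

The squared radii of all trials in refresh $n$ sum to at most $\frac43r_n^2$. Including the initial call,

$$\sum r^2\le1+\tfrac43\cdot1096J^2\le1500J^2.$$

Writing the cost of each call as $r^2\cdot N(r/\delta)/r^2$ gives (2).

Finally, passing from $n$ to $n-2^j$ deletes one nonzero binary digit, and $n\le T$ has at most $J-1$ such digits. The parent of $a^{(0)}$ is the origin. Together with Lemma 2, this proves (iv). ∎

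## B Proof of Theorem 3

By (2), Algorithm 1 with $\epsilon=2^{-k}$ and $\rho=\epsilon/2$ takes at most

$$W_k=c_pCJ^{2p+2}2^{qk}$$

solver steps on any sequence of at most $T$ losses, for any $\beta_0\in[1,T]$. Here $c_p\ge1$ depends only on $p$. Let $k^*$ be the least $k\ge0$ with $W_k\ge T$, so that $k^*\le J$.

Run one copy for each $k=0,\dots,k^*$. Give copy $k$ the parameter $\beta_0=\sqrt{\tau_k}$, where $\tau_k=\min\{T,2W_{k+1}\}$. A copy is *busy* in a round if its initialization or a refresh is unfinished when the round starts. Each round proceeds as follows.

- The copy of largest index that is not busy plays, and only that copy receives the loss.
- If all copies are busy, a separate instance of projected gradient descent on $B(0,1)$ plays and receives the loss.
- The busy copy of smallest index, if any, receives one solver step.

Whenever copy $k$ is busy, a step is spent on a copy of index at most $k$. It is therefore busy in at most $\sum_{i\le k}W_i\le2W_k$ rounds.

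Copy $k<k^*$ plays only when copy $k+1$ is busy, so it plays at most $\tau_k$ times. The same holds for $k^*$, since $\tau_{k^*}=T$. Gradient descent plays at most $2W_0$ times, each time with violation at most $2$. Consequently

$$\sum_tv(x_t)^q\le2^{q+1}W_0+\sum_{k=0}^{k^*}2W_{k+1}2^{-qk}=O_p\big(CJ^{2p+3}\big).$$

For a fixed comparator in $S$, regret adds over the copies. Theorem 1 holds for every loss sequence, so it applies to each copy's subsequence and gives at most $5\sqrt{\tau_k}$. The $W_k$ grow by a factor of at least $4$, and $W_k<T$ for $k<k^*$. Hence $\sum_k\sqrt{\tau_k}=O(\sqrt T)$. Gradient descent contributes $O(\sqrt T)$ [24].

If $H>0$, give every copy $\beta_0=1$. Each then contributes $O(J/H)$ by (10), as does gradient descent with the stepsizes of [8].

At most two copies are updated in a round. Outside the solver, each update takes $O(Jd)$ operations. ∎

## C Proof of Theorem 4 and its Corollaries

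We build the budget into the learner, so that it makes at most $Q$ calls or evaluations whatever answers it receives.

**The instance.** We use an integer $n\ge1$ and a slope $\sigma\in(0,1/2]$, chosen below, and a small $\tau\in(0,r)$. Divide the coordinates into $K(n+1)$ groups of size $d'$, indexed by $1\le k\le K$ and $0\le l\le n$. Independently pick a uniformly random basis vector $e_{k,l}$ from each group, and put $\xi_{k,l}(x)=\langle e_{k,l},x\rangle$. Define

$$h_{k,1}=n^{-1/2}\xi_{k,0}-\xi_{k,1},\qquad h_{k,l}=\xi_{k,l-1}-\xi_{k,l}\quad(2\le l\le n).$$

Call the functions $\xi_{k,0}-r$ *caps* and the functions $\sigma(h_{k,l}-3\tau)$ *links*. Give each link an independent uniform owner $i_{k,l}\in\{1,\dots,m\}$. Let $g_i$ be the maximum of zero, all caps, and the links owned by $i$. These functions are convex, nonnegative and $1$-Lipschitz.

Form $K$ consecutive blocks of $b=\lfloor T/K\rfloor$ rounds. The loss is $-\xi_{k,0}$ in block $k$ and zero after the last block. The point

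$$u=r\sum_{k=1}^K\Big(e_{k,0}+n^{-1/2}\sum_{l=1}^ne_{k,l}\Big)$$

has norm one and is feasible. Its loss is $-r$ in every round of every block.

**A simulated game.** We compare the real interaction with a simulation in which answers depend only on data that have been *revealed*. A call belongs to the block of the next action. When block $k$ starts, we reveal $e_{k,0}$ and all data of earlier blocks. During the block, $e_{k,1},e_{k,2},\dots$ are revealed in order, by rules given below. After the last block, everything is revealed. Call block $k$ *opened* if $e_{k,n}$ is revealed during it, and let $U$ be the number of opened blocks.

Call the simulation *bad* if some action, evaluation point or solver answer $x$ has $|\langle e,x\rangle|>\tau$ for a vector $e$ that was hidden when $x$ was determined. These points lie in $\mathcal B$, so each has at most $4/\tau^2$ coordinates exceeding $\tau$ in absolute value. Given the past, a hidden vector is still uniform in its group. Hence

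$$\Pr(\text{bad})\le\frac{4(Q+T)K(n+1)}{\tau^2d'},$$

which tends to zero as $d'\to\infty$.

Put $\lambda=n^{3/2}/\sigma$. Assuming that the budget is too small, we will arrange three properties:

- **(P1)** The real and simulated games coincide unless the simulation is bad.
- **(P2)** $\mathbb EU\le K/2$.
- **(P3)** $\lambda\epsilon\le r/12$.

These properties give a contradiction. Suppose that the simulation is not bad. In an unopened block, $\xi_{k,n}(x_t)\le\tau$ and $h_{k,l}(x_t)\le g(x_t)/\sigma+3\tau$ for all $l$. Summing over $l$ gives

$$\xi_{k,0}(x_t)\le\lambda g(x_t)+4n^{3/2}\tau.$$

In an opened block, the cap gives $\xi_{k,0}(x_t)\le r+\lambda g(x_t)$. Comparing with $u$,

$$\mathrm{Regret}_T+\lambda\sum_tg(x_t)\ge rb(K-U)-4n^{3/2}\tau T.$$

Both sides are bounded independently of $d'$, and $bK\ge T/2$. Take $\tau$ small and then $d'$ large. By (P1) and (P2), the left side has expectation greater than $rT/5$ in the real game. The assumed guarantees and (P3) bound that expectation by $rT/6$.

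**Proof of (a).** Take $m=n=1$ and $\sigma=12\epsilon/r\le1/2$, which gives (P3). Call a request $\mathrm{Proj}(z,a,r',\theta,\delta)$ *light* if $3\sigma r'\le\delta$, and *heavy* otherwise.

The real solver answers a heavy call with the exact projection of $z$ onto $S_\theta\cap B(a,r')$. It answers a light call in the same way after deleting all links from $g$. If the set in question is empty, it returns the origin. All answers lie in $\mathcal B$.

This solver satisfies (1). In a light call, each link varies by at most $2\sqrt2\sigma r'\le\delta$ on $B(a,r')$. If $Y\ne\emptyset$, every link is therefore at most $\theta+\delta$ throughout that ball. Deleting links can only decrease the distance to $z$.

In the simulation, a heavy call in block $k$ first reveals $e_{k,1}$. Every call is then answered by the rule above, after also deleting the caps and links of later blocks. Unless the simulation is bad, these additionally deleted functions are negative at the answer. The projection onto the larger set then lies in the smaller set, so the two projections agree. If the larger set is empty, so is the smaller. This proves (P1).

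Each opened block contains a heavy call, which costs at least $N(1/(3\sigma))=N(r/(36\epsilon))$. If $Q<\frac K2N(r/(36\epsilon))$, then $U<K/2$ and (P2) holds. Since $K/2=1/(4r^2)$, this proves (a).

**Proof of (b).** Take $\sigma=1/2$ and $n=\lfloor(r/(24\epsilon))^{2/3}\rfloor\ge1$, which gives (P3). The real oracle returns the value and the subgradient of least norm.

Suppose that the learner evaluates $g_i$ at $x$ during block $k$. If that block has a hidden vector, let $e_{k,l}$ be the first one. The simulation reveals it, with its owner, exactly when $i=i_{k,l}$. It then answers using only the pieces of $g_i$ that involve no hidden vector.

Every omitted piece of $g_i$ involves only vectors that were hidden when $x$ was chosen. Unless the simulation is bad, it is strictly negative at $x$ and hence inactive. This proves (P1).

When a link becomes the next one to be found, its owner is uniform given the past. It is found within the next $\lfloor m/4\rfloor$ evaluations with probability at most $1/4$. A link found later than that consumes more than $m/4$ evaluations. The expected number of links found is therefore at most $Kn/4+4Q/m$.

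If $Q\le mKn/16$, this number is at most $Kn/2$. Opening a block requires finding $n$ links, so (P2) holds. Thus $Q>mKn/16=mn/(32r^2)$.

The second bound in (b) is the classical one [16]. Let $L=\lfloor1/(4\epsilon^2)\rfloor$, draw hidden basis vectors $e_1,\dots,e_L$ from separate groups, take zero losses, and let every $g_i$ equal

$$\max_{l\le L}\big(L^{-1/2}-\langle e_l,x\rangle-3\tau l\big).$$

The point $L^{-1/2}\sum_le_l$ is feasible. In the simulation, each evaluation reveals the next vector and is answered from the revealed pieces. Unless the simulation is bad, the newly revealed piece strictly exceeds all later ones at the evaluation point, so the answer is the real one. If $Q<L$, then $e_L$ is never revealed, and off the bad event every action has $g(x_t)\ge2\epsilon-(3L+1)\tau$. For small $\tau$ and large $d'$, this contradicts the violation guarantee. ∎

**Proof of Corollary 1.** For the upper bound, take $\beta_0=\sqrt T$ and $\rho=\epsilon/2+R/(2T)\ge s/2$. The regret is at most $5\sqrt T+R/2\le R$. For $r\in[s/2,6]$, the nearest point $r'$ of $[s,1]$ satisfies $r\le6r'$ and $r^{-2}\le4r'^{-2}$. Substitute this into (2).

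For the lower bound, fix $r'\in[s,1]$ and take

$$K=\max\Big\{1,\Big\lfloor\frac1{2(24r')^2}\Big\rfloor\Big\}\le T.$$

Then $r=(2K)^{-1/2}$ satisfies $r\ge24s$ and $r'/\sqrt2\le r\le34r'$. Theorem 4(a) applies, and $36\sqrt2<51$. ∎

**Proof of Corollary 2.** Let the regret bound be $c_0\sqrt T$ with $c_0\ge1$, and let $T$ be large. Suppose that $\epsilon T$ bounds the expected cumulative violation on all instances.

If $p\ge2$, apply Theorem 4(a) with $K=1$. If $p<2$, apply it with $K=\lfloor T/(288c_0^2)\rfloor$. In both cases $rT/12\ge c_0\sqrt T$. So either $\epsilon>r/24$ or

$$T\ge\frac K2\Big(\frac r{36\epsilon}\Big)^p.$$

Each alternative gives $\epsilon=\Omega(T^{-1/q})$. Jensen's inequality then gives the claim for every $q'\ge1$. ∎

## D Proof of the Propositions

We first reduce (1) to ordinary minimization of $g$.

**Lemma 3.** *Suppose that a routine, given a nonempty intersection $X\subseteq B(a,r)$ of three balls, returns $x\in X$ and a number $\hat g$ with*
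$$g(x)\le\min_Xg+\delta/4,\qquad|\hat g-g(x)|\le\delta/4.$$
*Then $O(\log(2+r/\delta))$ uses of the routine implement a call with $Y\ne\emptyset$.*

*Proof.* Let $X_0=B(0,1+\theta)\cap B(a,r)$ and $\alpha_0=\operatorname{dist}(z,X_0)$. For $\alpha\in[\alpha_0,\alpha_0+2r]$, run the routine on $X_0\cap B(z,\alpha)$, and accept $\alpha$ if $\hat g\le\theta+\delta/2$.

An accepted value supplies a point with $v(x)\le\theta+\delta$ and $\|x-z\|\le\alpha$. Every $\alpha\ge\operatorname{dist}(z,Y)$ is accepted, including $\alpha_0+2r$. Bisection maintains an interval whose right end is accepted and whose left end is at most $\operatorname{dist}(z,Y)$. Stop when its length is at most $\delta$. ∎

Projection onto such an $X$ takes $O(d)$ operations, because it reduces to a problem in the affine hull of the point and the three centers.

The routines below are randomized and use fresh randomness each time. Until the first failure, Algorithm 1 makes $O(J^2/\epsilon^2)$ calls, all with $r\ge\delta$. A union bound over calls therefore costs only logarithmic factors, even for adaptive losses.

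**Proof of Proposition 1.** We use the sampling and primal–dual scheme of [5], centered at the starting point $a$.

*Estimating increments.* For $x\in B(a,r)$ with $x\ne a$, draw a coordinate $l$ with probability $(x-a)_l^2/\|x-a\|^2$. Set

$$V_i=c_{il}\|x-a\|^2/(x-a)_l\qquad(1\le i\le m).$$

For $x=a$, set $V=0$. This takes time $O(m+d)$, and

$$\mathbb EV_i=\langle c_i,x-a\rangle,\qquad\mathbb EV_i^2\le r^2.$$

By Chebyshev's inequality and a median of means, $\tilde O(1+r^2/\alpha^2)$ draws estimate all $m$ increments within $\alpha$ with high probability.

*Values at the anchors.* With each stored anchor $a$, keep numbers $\gamma_i$ such that $|\gamma_i-g_i(a)|\le\delta/16$. At the origin, the values $-b_i$ are known. For a new anchor, add to its parent's numbers an estimate of the increments with accuracy $\delta/(16J)$.

By Theorem 1(iv), the accumulated error is at most $\delta/16$, and the update takes time $\tilde O((m+d)r^2/\delta^2)$. We charge it to the call that produced the anchor. The first anchor is within distance $2$ of the origin, so the same bound holds for it.

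*Minimization.* Let $\psi_i(x)=\gamma_i+\langle c_i,x-a\rangle$ and $\psi=\max_i\psi_i$, so that $|\psi-g|\le\delta/16$. For Lemma 3, it suffices to minimize $\psi$ over $X$ within $\delta/8$ and to estimate the resulting value within $\delta/8$.

Subtract $\max_i\gamma_i$ from every $\gamma_i$, restoring it at the end. Discard the indices with $\gamma_i<-2r$, which cannot attain the maximum on $B(a,r)$. Start from any $u_1\in X$ and the uniform distribution $\pi_1$ on the remaining indices. For $k=1,\dots,L$:

- Draw $V$ at $u_k$, and let $Z_{k,i}$ be $\gamma_i+V_i$ clipped to $[-1/\eta,1/\eta]$.
- Set $\pi_{k+1,i}\propto\pi_{k,i}e^{\eta Z_{k,i}}$.
- Draw $i_k\sim\pi_k$ and set $u_{k+1}=\Pi_X(u_k-2rL^{-1/2}c_{i_k})$.

Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put $\bar Z_{k,i}=\mathbb E_kZ_{k,i}$. Before clipping, the second moment is at most $9r^2$. Hence

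$$\mathbb E_kZ_{k,i}^2\le9r^2,\qquad|\bar Z_{k,i}-\psi_i(u_k)|\le9\eta r^2. \tag{11}$$

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E_ke^{\eta(\bar Z_{k,i}-Z_{k,i})}\le e^{9\eta^2r^2}$. Multiplying over $k$, summing over $i$ and applying Jensen's inequality,

$$\mathbb E\max_i\sum_k(\bar Z_{k,i}-Z_{k,i})\le\frac{\ln m}\eta+9\eta r^2L. \tag{12}$$

The same inequality, applied to the sum of the exponential weights, gives

$$\max_i\sum_kZ_{k,i}\le\sum_{k,i}\pi_{k,i}Z_{k,i}+\frac{\ln m}\eta+\eta\sum_{k,i}\pi_{k,i}Z_{k,i}^2. \tag{13}$$

Gradient descent on a set of diameter at most $2r$ satisfies $\sum_k\langle c_{i_k},u_k-u\rangle\le2r\sqrt L$ for every $u\in X$. Take $u$ to minimize $\psi$. Then

$$\mathbb E\sum_{k,i}\pi_{k,i}\psi_i(u_k)\le L\min_X\psi+2r\sqrt L. \tag{14}$$

Combining (11)–(14), the average $\bar u$ of $u_1,\dots,u_L$ satisfies

$$\mathbb E\psi(\bar u)-\min_X\psi\le\frac{2\ln m}{\eta L}+36\eta r^2+\frac{2r}{\sqrt L}.$$

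With $\eta=r^{-1}\sqrt{\ln(2m)/L}$ and a suitable $L=O((r/\delta)^2\ln(2m))$, this is at most $\delta/32$. By Markov's inequality, $\bar u$ is within $\delta/16$ of optimal with probability at least $1/2$. Repeat a logarithmic number of times, estimate $\psi$ at each candidate within $\delta/32$, and return the best.

Each call of Algorithm 1 thus takes time $\tilde O((m+d)r^2/\delta^2)$. Theorem 1(iii), with $\rho=\epsilon/2$, gives (a). For (b), let one solver step consist of $m+d$ operations. Apply the proof of Theorem 3 with $p=2$ and $C=\operatorname{polylog}(mT/\zeta)$, letting each copy keep its own anchor values. ∎

**Proof of Proposition 2.** We use Theorem 4 of [2]. For $m\ge2$ convex $1$-Lipschitz functions on a closed convex subset of a ball of radius $r$, and for $\alpha<r/(2\log m)$, it gives an algorithm that minimizes their maximum within $\alpha$ with probability at least $1/2$. Its expected number of individual value and subgradient evaluations is

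$$O\Big(\Big[m\Big(\frac{r\log m}\alpha\Big)^{2/3}+\Big(\frac r\alpha\Big)^2\Big]\log^2\frac r\alpha\Big).$$

If $m=1$, duplicate the constraint. Take $\alpha=\delta/(8\log_2(2m))$, and stop a run when it exceeds four times this bound. A run then succeeds with probability at least $1/4$. Repeat a logarithmic number of times and select the best output by evaluating $g$ exactly.

Lemma 3 now gives a solver of cost $\tilde O(m(r/\delta)^{2/3}+(r/\delta)^2)$. Run Algorithm 1 with tolerance $\epsilon/2$, $\beta_0=\sqrt T$ and $\rho=\epsilon/4+R/(4T)\ge s/4$. If no call fails, the regret is at most $5\sqrt T+R/4\le R/2$. By (2), the number of evaluations is

$$\tilde O\Big(\sup_{s/4\le r\le6}\frac{m(r/\epsilon)^{2/3}+(r/\epsilon)^2}{r^2}\Big)=\tilde O\big(m\,s^{-4/3}\epsilon^{-2/3}+\epsilon^{-2}\big).$$

Make the total failure probability at most $\min\{\epsilon,1/T\}/6$. If the budget is exhausted, a step is undefined, or an action would leave $\mathcal B$, play the origin from then on. These events can occur only after a failure. Such a run has regret at most $3T$ and violation at most $3$, so both guarantees hold in expectation.

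The lower bound is Theorem 4(b), with $K$ chosen as in the proof of Corollary 1 for $r'=s$. ∎
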